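# Anisotropic deconvolution with a rotating instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multivariate deconvolution, one super smooth component of the noise forces a logarithmic rate. We ask what can be achieved if the measuring device may be rotated before each observation. We find the exact order of the integrated minimax risk on anisotropic Sobolev classes, optimized over both the estimator and the rotations. One ordinary smooth component now suffices for a polynomial rate. When the axes of anisotropy are unknown, choosing the rotations sequentially beats every fixed design by a power of the sample size, unless the class is isotropic. Sequential designs recover the rate of known axes up to an explicit degree of anisotropy, which in the plane is a ratio of 4 between the two regularities. From this threshold on, the search for the axes dictates a new rate, which we determine together with its logarithmic factor. We also give an adaptive two-stage procedure.

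**Résumé.** Nous étudions la déconvolution anisotrope lorsque l'appareil de mesure peut être tourné avant chaque observation. Nous obtenons l'ordre exact du risque minimax intégré, pour des axes d'anisotropie connus ou inconnus, et pour des plans d'expérience fixes ou séquentiels.

*MSC:* 62G07; 62L05

*Keywords:* Anisotropic estimation; Deconvolution; Minimax rates; Sequential design

## 1. Introduction

Since Fan [12], the difficulty of density deconvolution has been measured by the decay of the characteristic function of the noise. On classes of finite regularity, ordinary smooth (OS) errors give polynomial rates and super smooth (SS) errors give logarithmic ones. Comte and Lacour [9] extended this theory to signals and errors whose regularity depends on the coordinate. They found that the indices of the OS components accumulate in the exponent, and that a single SS component makes the rate logarithmic. For OS noise, Rebelles [19] and Lepski and Willer [16] then treated $\mathbb L^p$ losses, and Scricciolo [20] the distribution function.

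In these works the instrument never moves, so that its bad directions always hide the same frequencies of the signal. Suppose that it can be turned between measurements. How should one turn it, and what is gained? The question is specific to anisotropic noise. It becomes delicate when the signal is anisotropic too, since the useful positions then depend on axes which may be unknown.

Combining rotated views is common practice in microscopy (Preibisch et al. [18]). In tomography, minimax rates are known for uniformly spread angles (Korostelev and Tsybakov [14], Brenner Miguel and Steck [5]), and algorithms for choosing angles sequentially have been proposed (Burger et al. [6], Helin et al. [13]). Unknown orientations have been studied for direct observations by Lepski and Rebelles [15] and Ammous et al. [2]. We know of no minimax result in which the orientation of the noise is part of the procedure.

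We obtain matching upper and lower bounds in three settings.

- When the axes of the signal are known, only the best component of the noise keeps its index. Each of the others, even a Gaussian one, enters the exponent as an OS component of index $1/2$.
- When the axes are unknown and the rotations are fixed in advance, a power of $n$ is lost on every anisotropic class.
- When the axes are unknown and the rotations may depend on the past, this loss disappears for moderate anisotropy. For strong anisotropy only part of it is recovered, and the rate depends on the smallest regularity alone.

The last point contrasts with regression on isotropic Hölder classes, where sequential sampling does not improve the rate (Castro et al. [8]).

Several tools are borrowed. Our final estimator is the heteroscedastic one of Delaigle and Meister [10]. The allocation of pilot observations adapts the precision sampling of Andoni et al. [3], who also prove a logarithmic lower bound in their oracle model. The control of a sequential experiment through posterior means follows Acharya et al. [1]; see also Berrett and Butucea [4]. To obtain the exact logarithm, we combine this last argument with a stopping rule and a fourth moment inequality, and apply it to alternatives of many different widths.

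Section 2 gives the model and the assumptions. Known axes are treated in Section 3 and unknown axes in Section 4. Section 5 discusses the limits of the results. Proofs are in the Appendix.

## 2. Model, estimator and assumptions

### 2.1. Model and notations

Let $d\ge2$. We observe
$$Y_i=O_iX_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The $X_i$ are i.i.d. with unknown density $f$ on $\mathbb R^d$. The $\varepsilon_i$ are i.i.d., independent of the $X_i$, with known characteristic function $\varphi$. The statistician chooses the rotations $O_i\in SO(d)$, possibly using an independent random variable $\zeta$. The design is *sequential* if $O_i$ is a function of $(\zeta,Y_1,\dots,Y_{i-1})$, and *fixed* if it is a function of $\zeta$ only. The model of [9] is $O_i=\mathrm{Id}$.

We write $g^*(t)=\int e^{i\langle t,x\rangle}g(x)\,dx$, and $\|\cdot\|$ for the $\mathbb L^2$ norm. For a class $\mathcal F$ of densities, set
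$$\mathcal R_n^{\rm seq}(\mathcal F)=\inf\ \sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2,$$
the infimum being over all sequential designs and all estimators. We define $\mathcal R_n^{\rm fix}$ in the same way with fixed designs. Constants in $\lesssim$ and $\approx$ may depend on $d$, on the noise and on the parameters $b,L$ below. Rates are stated for $n$ large enough.

The uniform probability on the unit sphere is $\sigma$. For a unit vector $u$, $O_u$ is a rotation with first row $u$. The letter $m$ always denotes one of the scales $1,2,4,\dots$, and we set
$$\Omega_m=\{m\le|t|<2m\},\qquad T_m(u)=\big\{t\in\Omega_m:\ \big|t/|t|-u\big|\le1/m\big\}.$$
Thus $T_m(u)$ is a sector of length $m$ and bounded width. The $\sigma$-measure of a cap $\{v:|v-u|\le 1/m\}$ is $\omega_m\approx m^{1-d}$.

### 2.2. The estimator

Let $\mathcal E$ be the set of closed centered ellipsoids containing the unit ball. Given $E\in\mathcal E$ and observations made with a list of rotations chosen beforehand, define $\hat f_E$ by
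$$\hat f_E^*(t)=\frac{\mathbf 1_E(t)}{I(t)}\sum_i\overline{\varphi(O_it)}\,e^{i\langle O_it,Y_i\rangle},\qquad I(t)=\sum_i|\varphi(O_it)|^2 .$$
For $t\in E$, $\hat f_E^*(t)$ has mean $f^*(t)$ and variance at most $1/I(t)$. Hence
$$(2\pi)^d\,\mathbb E\|\hat f_E-f\|^2\le B(E)+\int_E\frac{dt}{I(t)},\qquad B(E)=\int_{E^c}|f^*|^2. \tag{2}$$

### 2.3. Noise assumptions

Let $\beta\ge0$, and let $\gamma\ge\beta$ with $\gamma>1/2$. Put $\kappa=\lfloor d/2\rfloor+1$ and
$$\Phi(t)=(1+|t_1|)^{-\beta}\prod_{j=2}^d(1+|t_j|)^{-\gamma}.$$
We assume throughout:

**(N1)** $|\varphi(t)|\gtrsim(1+|t_1|)^{-\beta}$ whenever $\max_{j\ge2}|t_j|\le2$.

**(N2)** $\varphi$ is of class $C^\kappa$, and $|\partial^\alpha\varphi|\lesssim\Phi$ for $|\alpha|\le\kappa$.

Upper bounds use only (N1), and lower bounds only (N2). The first component is thus the best one, and it is OS of index $\beta$.

Both conditions hold for independent components that are Laplace, gamma of shape larger than $1/2$, or Gaussian, provided that they are not all Gaussian and the least smooth one is listed first. The value $\beta=0$ covers a first coordinate observed without error.

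### 2.4. Regularity assumptions

Let $1/2<b_1\le\dots\le b_d$ and $L>0$. For $W\in SO(d)$, let $\mathcal S_W(b,L)$ be the set of densities such that
$$\sum_{j=1}^d\int|f^*(Ws)|^2(1+s_j^2)^{b_j}\,ds\le L^2 .$$
This is the class $\mathcal S(b,0,0,L)$ of [9], with the columns of $W$ as axes. Unknown axes correspond to $\bar{\mathcal S}(b,L)=\bigcup_W\mathcal S_W(b,L)$. No tail condition is imposed on $f$. Every $f\in\bar{\mathcal S}(b,L)$ satisfies
$$\|f^*\|\le L,\qquad \int_{|t|\ge m}|f^*|^2\lesssim m^{-2b_1}. \tag{3}$$
Our rates involve three indices:
$$D_{\rm kn}=\frac{2\beta+1}{b_1}+\sum_{j=2}^d\frac2{b_j},\qquad D_{\rm fix}=\frac{2\beta+d}{b_1}+\sum_{j=2}^d\frac1{b_j},\qquad D_*=\frac{2\beta+d-1/2}{b_1}.$$

## 3. Estimation with known axes

### 3.1. Bias and variance

If $E\in\mathcal E$ has semi-axes $\ell_1\ge\dots\ge\ell_d\ge1$, set
$$V_{\rm kn}(E)=\frac{\ell_1^{2\beta+1}(\ell_2\cdots\ell_d)^2}{n},\qquad V_{\rm fix}(E)=\frac{\ell_1^{2\beta+d}\,\ell_2\cdots\ell_d}{n}.$$

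**Proposition 1.** *There is $c_0>0$, depending only on $d$, with the following properties.*

1. *If $V_{\rm kn}(E)\le c_0$, some list of at most $n/2$ rotations, depending on $E$, satisfies $\int_E1/I\lesssim V_{\rm kn}(E)$.*
2. *A single list of at most $n/2$ rotations satisfies $\int_E1/I\lesssim V_{\rm fix}(E)$ for all $E$ with $V_{\rm fix}(E)\le c_0$.*

Below, $V$ stands for $V_{\rm kn}$ or $V_{\rm fix}$, and $\hat f_E$ is computed from the corresponding list. If $V(E)>c_0$, we set $\hat f_E=0$. By (2), for all $E\in\mathcal E$ and all $f$ with $\|f^*\|\le L$,
$$\mathbb E\|\hat f_E-f\|^2\lesssim B(E)+V(E). \tag{4}$$

### 3.2. Rate of convergence and lower bound

Let $f\in\mathcal S_W(b,L)$ and $0<\psi\le1$. Let $E_\psi$ have axes $W$ and semi-axes $\sqrt d\,\psi^{-1/(2b_j)}$. If $Ws\notin E_\psi$, then $|s_j|^{2b_j}>1/\psi$ for some $j$. Therefore
$$B(E_\psi)\le L^2\psi,\qquad V_{\rm kn}(E_\psi)\approx\frac{\psi^{-D_{\rm kn}/2}}n,\qquad V_{\rm fix}(E_\psi)\approx\frac{\psi^{-D_{\rm fix}/2}}n. \tag{5}$$
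Balancing the first two terms gives the upper bound in the next result.

**Theorem 1.** *For every $W$,*
$$\mathcal R_n^{\rm fix}(\mathcal S_W(b,L))\approx\mathcal R_n^{\rm seq}(\mathcal S_W(b,L))\approx n^{-2/(2+D_{\rm kn})}.$$

For a motionless instrument, $W=\mathrm{Id}$ and OS components of indices $\beta_j$, the rate in [9] is $n^{-2/(2+D)}$ with $D=\sum_j(2\beta_j+1)/b_j$. Rotating the instrument replaces $\beta_2,\dots,\beta_d$ by $1/2$, and the same exponent holds if these components are SS.

## 4. Estimation with unknown axes

### 4.1. Rates of convergence

Our main result is the following.

**Theorem 2.** *We have*
$$\mathcal R_n^{\rm fix}(\bar{\mathcal S}(b,L))\approx n^{-2/(2+D_{\rm fix})}, \tag{6}$$
$$\mathcal R_n^{\rm seq}(\bar{\mathcal S}(b,L))\approx n^{-2/(2+D_{\rm kn})}+\Big(\frac{\log n}{n}\Big)^{2/(2+D_*)}. \tag{7}$$

We have $D_{\rm fix}>D_*$ and $D_{\rm fix}-D_{\rm kn}=\sum_{j\ge2}(1/b_1-1/b_j)$. Sequential designs therefore gain a power of $n$ as soon as $b_1<b_d$. They attain the rate of known axes if and only if $D_{\rm kn}>D_*$, that is,
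$$\sum_{j=2}^d\frac{b_1}{b_j}>\frac{2d-3}4. \tag{8}$$
For $d=2$ this reads $b_2<4b_1$. When (8) fails, increasing $b_2,\dots,b_d$ no longer improves the sequential rate.

**Example.** Take the Laplace/Gaussian noise of [9, Example 2], for which $d=\beta=2$. With a motionless instrument the rate is logarithmic. With rotations, the rates are as follows.

| $b$ | known axes | unknown axes, sequential | unknown axes, fixed |
|---|---|---|---|
| $(1,2)$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-4/17}$ |
| $(1,8)$ | $n^{-8/29}$ | $(\log n/n)^{4/15}$ | $n^{-16/65}$ |

Here is an informal explanation of $D_*$. An energy $\psi=m^{-2b_1}$ can hide in any of about $m^{d-1}$ sectors of $\Omega_m$, and checking one sector takes $m^{2\beta+1/2}/\psi$ observations. If the energy is shared among $k$ sectors, it suffices to check $k$ times fewer of them, but each check is $k$ times longer. The total cost is the same for every $k$. The logarithm comes from not knowing $k$.

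### 4.2. Testing one direction

Set $q_m(u)=\int_{T_m(u)}|f^*|^2$ and $Q_m=\int_{\Omega_m}|f^*|^2$. From a batch of $\nu\ge2$ observations made in position $O_u$, compute
$$\hat q=\frac1{\nu(\nu-1)}\sum_{i\ne i'}\int_{T_m(u)}\frac{e^{i\langle O_ut,\,Y_i-Y_{i'}\rangle}}{|\varphi(O_ut)|^2}\,dt .$$

**Proposition 2.** *There is $C_1$, depending only on $d$ and the noise, with the following property. Let $\|f^*\|\le L$, $x>0$ and $\nu\ge\max(2,C_1Lm^{2\beta+1/2}/x)$.*

- *If $q_m(u)\le x$, then $\mathbb P(\hat q\ge2x)\le1/64$.*
- *If $q_m(u)\ge4x$, then $\mathbb P(\hat q<2x)\le1/64$.*

### 4.3. Selection of the ellipsoid: general result

The first stage is a *survey*. Its parameters are a largest scale $\bar m$, an integer $R$, thresholds $\tau_m>0$, and integers $K_r\ge1$ and $\nu_{m,r}$. For each $m\le\bar m$ and $r=1,\dots,R$, independently:

1. Draw a direction $u_{m,r}$ from $\sigma$.
2. Take successive batches of $\nu_{m,r}$ observations in position $O_{u_{m,r}}$. A batch is *negative* if $\hat q<2r\tau_m$.
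3. Drop the direction as soon as at least half of its batches are negative. *Mark* it if it has not been dropped after $K_r$ batches.

Let $N_m(U)$ be the number of marked directions at scale $m$ that lie in $U$. Put $w_m=\tau_m/\omega_m$ and $U_m(E)=\{u:mu\notin E\}$. We estimate the bias by counting marks:
$$\hat B(E)=\sum_{m\le\bar m}w_mN_m(U_m(E)),\qquad\hat E\in\arg\min_{E\in\mathcal E}\{\hat B(E)+V(E)\}.$$
The criterion is lower semicontinuous and coercive, so a measurable minimizer exists. The final estimator is $\tilde f=\hat f_{4\hat E}$, computed from at most $n/2$ new observations.

**Theorem 3.** *Assume that $\|f^*\|\le L$ and that, for all $m\le\bar m$ and $r\le R$,*
$$\nu_{m,r}\ge\max\Big(2,\frac{C_1Lm^{2\beta+1/2}}{r\tau_m}\Big),\qquad R\tau_m\ge L^2. \tag{9}$$
*Let $\eta=\sum_{r\le R}4^{-K_r}$. If the survey is run to its end, then*
$$\mathbb E\|\tilde f-f\|^2\lesssim\inf_{E\in\mathcal E}\{B(E)+V(E)\}+\sum_{m\le\bar m}w_m\Big\{\log\Big(1+\frac{Q_m}{w_m}\Big)+\eta\Big\}+\int_{|t|\ge2\bar m}|f^*|^2 .$$

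With $V=V_{\rm kn}$, the first term is the risk bound of an oracle who chooses both the cut-off and the design. The upper bound in (7) uses a tuning that depends on $b_1$ and $L$, given in Section A.7.

### 4.4. The adaptive estimator

Let $\bar m$ be the largest scale not exceeding $n$, and take
$$R=\Big\lfloor\frac{cn}{\log^3n}\Big\rfloor,\quad\nu_{m,r}=2\Big\lceil\frac Rr\Big\rceil,\quad K_r=\lceil(2\beta+d+1)\log_2n\rceil,\quad\tau_m=\frac{m^{2\beta+1/2}\log n}R. \tag{10}$$
We now collect all $K_r$ batches, even for dropped directions, so that the survey is a fixed design. It uses $O(R\log^3n)$ observations, hence at most $n/2$ for a small $c=c(d,\beta)$. Nothing depends on $b$, $L$ or $W$.

**Corollary 1.** *With the choice (10), for all $b$ and $L$, uniformly over $f\in\bar{\mathcal S}(b,L)$:*

1. *For $V=V_{\rm fix}$, the design is fixed and $\mathbb E\|\tilde f-f\|^2\lesssim n^{-2/(2+D_{\rm fix})}$.*
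2. *For $V=V_{\rm kn}$, the design has two stages and*
$$\mathbb E\|\tilde f-f\|^2\lesssim n^{-2/(2+D_{\rm kn})}+(\log^4n/n)^{2/(2+D_*)}.$$

Under (8), one intermediate look at the data is thus enough to match the rate of a statistician who knows both the axes and the regularities.

## 5. Concluding remarks

At least one OS component is needed for a polynomial rate. Suppose that (N2) holds with $\Phi(t)=\exp(-a|t|^\rho)$. Then the bound (12) below remains valid, and it is $O(1)$ for $\ell_1=(\log n/(2a))^{1/\rho}$. Hence no design improves on $(\log n)^{-2b_1/\rho}$.

Two questions are not settled here. Our lower bounds exclude noises with two or more components of index at most $1/2$. We also do not claim that the fourth power of the logarithm in Corollary 1 is optimal when (8) fails.

## Appendix: Proofs

We first collect four lemmas.

**Lemma 1.** *Let $E\in\mathcal E$ and $|u|=1$.*

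- *(a) $T_m(u)$ has volume $\approx m$, and $|\varphi(O_ut)|\gtrsim m^{-\beta}$ on it.*
- *(b) If $mu\in E$, then $T_m(u)\subset4E$. If $T_m(u)$ meets $E$, then $mu\in2E$.*
- *(c) For $g\ge0$, $\int\big(\int_{T_m(u)}g\big)\,d\sigma(u)=\omega_m\int_{\Omega_m}g$.*

*Proof.* The volume is computed in polar coordinates. A point $t\in T_m(u)$ is within distance 2 of $|t|u$. This gives the rest of (a), by (N1), and the first part of (b). If also $t\in E$, then $mt/|t|\in E$, and this point is within distance 1 of $mu$. Part (c) is Fubini's theorem. □

We shall use that $\Phi$ is even and that $\Phi(st+z)\approx\Phi(t)$ for $1/2\le s\le2$ and $|z|\le1$.

**Lemma 2.** *For fixed $A\ge2$ and all $\ell\ge1$,*
$$\int_{\ell/A\le|t|\le A\ell}\Phi^2\lesssim\ell^{1-2\beta},\qquad\int\Phi(\ell u)^2\,d\sigma(u)\lesssim\ell^{1-2\beta-d}.$$

*Proof.* On the first domain, $|t_j|\gtrsim\ell$ for some $j$. Since $2\gamma>1$, the case $j=1$ contributes $O(\ell^{1-2\beta})$. Each case $j\ge2$ contributes at most a constant times
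$$\ell^{1-2\gamma}\int_0^{A\ell}(1+s)^{-2\beta}\,ds.$$
This is $O(\ell^{1-2\gamma})$ if $\beta>1/2$, and $O(\ell^{1-2\gamma}\ell^{1-2\beta}\log2\ell)$ otherwise. Both are $O(\ell^{1-2\beta})$. The second bound follows by polar coordinates. □

Let $f_0$ be the density proportional to $(1+|x/\lambda|^2)^{-\kappa}$. It is radial, and by scaling its Sobolev norms are $O(\lambda^{-d/2})$. We fix $\lambda$ so large that $f_0\in\mathcal S_W(b,L/2)$ for all $W$.

Write $g_O(y)=\mathbb E\,g(O^\top(y-\varepsilon_1))$, so that $f_O$ is the density of an observation made in position $O$. The density $p_0=(f_0)_O$ does not depend on $O$. Moreover $|g|\le cf_0$ implies $|g_O|\le cp_0$.

**Lemma 3.** *For every real Schwartz function $g$ and every rotation $O$,*
$$\int\frac{g_O^2}{p_0}\lesssim\sum_{|\alpha|\le\kappa}\int|\partial^\alpha g^*(t)|^2\,\Phi(Ot)^2\,dt .$$

*Proof.* The noise gives positive mass to some ball, so $p_0(y)\gtrsim(1+|y|^2)^{-\kappa}$. The Fourier transform of $g_O$ is $g^*(O^\top s)\varphi(s)$. Apply Plancherel's formula, Leibniz's rule and (N2), and set $s=Ot$. □

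**Lemma 4 (Burkholder [7, Theorem 21.1]).** *For a martingale $(M_i,\mathcal G_i)$ with $M_0=0$ and increments $\Delta_i$, and a universal constant $C$,*
$$\mathbb EM_n^4\le C\,\mathbb E\Big(\sum_i\mathbb E[\Delta_i^2\mid\mathcal G_{i-1}]\Big)^2+C\,\mathbb E\max_i\Delta_i^4 .$$

### A.1. Proof of Proposition 1

*Part 1.* Let $P=\ell_2\cdots\ell_d$. For $m\le\ell_1$, let $\mathcal N_m$ be a maximal $1/m$-separated subset of the unit vectors $u$ with $mu\in E$. The sectors $T_m(u)$, $u\in\mathcal N_m$, cover $E\cap\Omega_m$.

The sectors with half their aperture have disjoint interiors and volume $\gtrsim m$. By Lemma 1(b) they lie in $4E\cap\Omega_m$, which has volume $\lesssim mP$. Hence $\operatorname{Card}\mathcal N_m\lesssim P$.

Use each $O_u$, $u\in\mathcal N_m$, exactly $\lceil cn(m/\ell_1)^{1/2}/P\rceil$ times, and add $\lfloor n/4\rfloor$ copies of the identity. The list has length at most $n/4+Ccn+CP\ell_1$. Since $P\ell_1\le nV_{\rm kn}(E)\le c_0n$, this is at most $n/2$ for small $c$ and $c_0$.

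By (N1), $I\gtrsim n$ on the unit ball. By Lemma 1(a), $I\gtrsim nm^{-2\beta}(m/\ell_1)^{1/2}/P$ on $E\cap\Omega_m$. Therefore
$$\int_E\frac1I\lesssim\frac1n+\frac{P^2\ell_1^{1/2}}n\sum_{m\le\ell_1}m^{2\beta+1/2}\lesssim V_{\rm kn}(E).$$

*Part 2.* Take a maximal $\rho$-separated subset of the sphere, where $\rho=Cn^{-1/(d-1)}$ and $C$ is large enough for it to have at most $n/2$ points. Use each corresponding $O_u$ once.

If $V_{\rm fix}(E)\le c_0$, then $\ell_1^{d-1}\le c_0n$, so $\rho\le1/(2\ell_1)$ for small $c_0$. For $m\le\ell_1$, a comparison of volumes shows that every cap of radius $1/m$ contains $\gtrsim nm^{1-d}$ points of the set. Thus $I\gtrsim n\ell_1^{1-d-2\beta}$ on $E$, whose volume is $\approx\ell_1P$. □

### A.2. Proof of Theorem 1

It remains to prove the lower bound for sequential designs. Let $0<\psi\le1$, $\ell_j=\psi^{-1/(2b_j)}$, $\Pi=\ell_1\cdots\ell_d$ and $\delta^2=c\psi$.

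Let $H$ be Meyer's wavelet [17]. It is a real Schwartz function with orthonormal integer translates, and $H^*$ is supported in $\{1\le|s|\le9\}$. For integer vectors $k$ with $0\le k_j<\ell_j$ and signs $\theta_k=\pm1$, define
$$g_k(Wx)=\delta\prod_{j=1}^dH(\ell_jx_j-k_j),\qquad f_\theta=f_0+\sum_k\theta_kg_k .$$
There are $\approx\Pi$ functions $g_k$. They are orthogonal, with $\|g_k\|^2=\delta^2/\Pi$. Their Fourier transforms are supported in $W\Xi$, where $\Xi=\prod_j\{\ell_j\le|s_j|\le9\ell_j\}$.

*The hypotheses belong to the class.* We have $\int g_k=0$, and the rapid decay of $H$ gives $\sum_k|g_k|\lesssim\delta f_0$. The Sobolev weight is $O(1/\psi)$ on $\Xi$, and $\|f_\theta-f_0\|^2\approx c\psi$. For small $c$, it follows that $f_\theta\ge f_0/2$ and $f_\theta\in\mathcal S_W(b,L)$.

*Kullback divergence.* Let $\theta$ and $\theta'$ differ only at $k$. Apply the chain rule, and bound each conditional divergence by the $\chi^2$ divergence:
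$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\le8\sum_{i=1}^n\mathbb E_\theta\int\frac{(g_k)_{O_i}^2}{p_0}. \tag{11}$$
Since $k_j/\ell_j\le1\le\ell_j$, we have $|\partial^\alpha g_k^*|\lesssim\delta/\Pi$ for $|\alpha|\le\kappa$. Lemma 3 gives
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\lesssim\frac\psi{\Pi^2}\sum_{i=1}^n\mathbb E_\theta\int_\Xi\Phi(O_iWs)^2\,ds. \tag{12}$$
On $\Xi$ we have $|s|\approx\ell_1$. By Lemma 2, whatever the design, (12) is $\lesssim n\psi\,\Pi^{-2}\ell_1^{1-2\beta}=n\psi^{1+D_{\rm kn}/2}$. This equals 1 for $\psi=n^{-2/(2+D_{\rm kn})}$.

*Rate.* Let $\hat\theta_k$ be the sign of $\langle\hat f-f_0,g_k\rangle$. By Bessel's inequality,
$$\|\hat f-f_\theta\|^2\ge\frac{\delta^2}\Pi\sum_k\mathbf 1\{\hat\theta_k\ne\theta_k\}.$$
Assouad's lemma [21, Theorem 2.12] states that, if neighbouring hypotheses have bounded divergence, the maximal expected proportion of wrong signs is bounded away from zero. The maximal risk is therefore $\gtrsim\psi$. □

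### A.3. Proof of Theorem 2: lower bounds

#### A.3.1. Fixed designs

We use the same hypotheses. The law of $O_i$ now depends on neither $\theta$ nor $W$. Average the right-hand side of (12) over $W$ with respect to Haar measure. By the second bound of Lemma 2, the average is
$$\lesssim n\psi\,\Pi^{-1}\ell_1^{1-2\beta-d}=n\psi^{1+D_{\rm fix}/2}.$$
Choose a $W$ for which this bound holds, take $\psi=n^{-2/(2+D_{\rm fix})}$, and conclude as above.

#### A.3.2. Sequential designs

The first term of (7) comes from Theorem 1. For the second, fix a design. Let $m$ be the largest scale with $m^{b_1(2+D_*)}\le n/\log n$, and put $\psi=c_1m^{-2b_1}$. We show that the maximal risk is at least $\psi/32$. A small constant $c_2$ is chosen first, and $c_1$ afterwards.

*Step 1: hypotheses.* For $z\in\mathcal Z=\{0,\dots,m-1\}^{d-1}$ and integers $m<l\le2m$, let $t_{z,l}=l\,(1,z/m)$. These points are 1-separated and have norm $\approx m$.

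Let $k$ range over the powers of two such that
$$1\le k\le m^{\min(b_1/b_d,\ b_1-1/2)}.$$
There are $\gtrsim\log n$ such values. For each $k$, split $\mathcal Z$ into $m^{d-1}/k$ blocks, each made of $k$ points that are consecutive in the first coordinate. To a block $J$ associate the set $\mathcal T$ of the $km$ points $t_{z,l}$ with $z\in J$.

Let $h$ be a real even Schwartz function with $\|h\|^2=2$ and $h^*$ supported in $\{|s|\le1/3\}$. With $\delta^2=\psi/(km)$, set
$$g_t(x)=\delta h(x)\cos\langle t,x\rangle,\qquad f_\theta=f_0+\sum_{t\in\mathcal T}\theta_tg_t,\qquad\theta\in\{-1,1\}^{\mathcal T}.$$
The $g_t^*$ have disjoint supports, which avoid the origin. So $\int g_t=0$ and $\|f_\theta-f_0\|^2=\psi$. Moreover
$$\sum_t|g_t|\lesssim\sqrt{\psi km}\,f_0\le\sqrt{c_1}\,f_0 .$$

Pick $z^0\in J$, and a rotation $W$ whose first column is parallel to $(1,z^0/m)$. All points of $\mathcal T$ lie within distance $2k$ of this axis. On the support of $(f_\theta-f_0)^*$, the Sobolev weight is thus $\lesssim m^{2b_1}+k^{2b_d}\lesssim m^{2b_1}$. For small $c_1$, we get $f_\theta\ge f_0/2$ and $f_\theta\in\mathcal S_W(b,L)$.

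Lemma 3 and the disjointness of the supports give, for all real $a_t$,
$$\int\frac{\big(\sum_ta_t(g_t)_{O_i}\big)^2}{p_0}\le\sum_ta_t^2\lambda_{t,i},\qquad\lambda_{t,i}=C\delta^2\Phi(O_it)^2. \tag{13}$$
Let $\mathcal F_i$ be generated by $\zeta,Y_1,\dots,Y_i$. Define the $\mathcal F_{i-1}$-measurable indicators
$$\chi_i=\mathbf 1\Big\{\sum_{t\in\mathcal T}\Big(\sum_{i'\le i}\lambda_{t,i'}\Big)^2\le c_2\Big\},$$
and the event $G_J=\{\chi_n=1\}$. Write $\mathbb P_0$ for the law of $(\zeta,Y_1,\dots,Y_n)$ under $f_0$.

*Step 2: some block is rarely examined.* Let $I_z=\sum_i\Phi(O_it_{z,2m})^2$. We have $\Phi(O_it_{z,l})\approx\Phi(O_it_{z,2m})$. Comparing the sum over $(z,l)$ with an integral and using Lemma 2, we get $m\sum_zI_z\lesssim nm^{1-2\beta}$. Also
$$\sum_{t\in\mathcal T}\Big(\sum_{i\le n}\lambda_{t,i}\Big)^2\le c_2\sum_{z\in J}\frac{x_z^2}{k^2},\qquad x_z=\frac{C'\psi I_z}{\sqrt{c_2m}},$$
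where $x_z$ depends on neither $k$ nor $J$. Hence $\mathbf 1_{G_J^c}\le\sum_{z\in J}\min(1,x_z^2/k^2)$.

For $x\ge0$, the sum of $\min(k,x^2/k)$ over dyadic $k$ is at most $4x$. Therefore
$$\sum_k\frac k{m^{d-1}}\sum_{J:\,|J|=k}\mathbb P_0(G_J^c)\le\frac4{m^{d-1}}\,\mathbb E_0\sum_zx_z\lesssim\frac{n\psi}{\sqrt{c_2}\,m^{2\beta+d-1/2}}\lesssim\frac{c_1\log n}{\sqrt{c_2}}.$$
The left-hand side is a sum of $\gtrsim\log n$ averages. If $c_1/\sqrt{c_2}$ is small, some block $J$ satisfies $\mathbb P_0(G_J)\ge7/8$. We fix this block.

*Step 3: a stopped experiment.* Under an auxiliary law $\tilde{\mathbb P}$, let $\theta$ be uniform and independent of $\zeta$. Given $\theta$ and $\mathcal F_{i-1}$, let $Y_i$ have density
$$p_0+\chi_i\sum_t\theta_t(g_t)_{O_i}.$$
Put $A_t=\sum_i\chi_i\lambda_{t,i}$. Since $\chi_i$ is nonincreasing in $i$, we always have $\sum_tA_t^2\le c_2$.

Let $M_{t,i}=\tilde{\mathbb E}[\theta_t\mid\mathcal F_i]$. Given $\mathcal F_{i-1}$ alone, $Y_i$ has the above density with $\theta_t$ replaced by $M_{t,i-1}$. On $\mathcal F_n$, the chain rule and (13) give
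$$\mathrm{KL}(\tilde{\mathbb P},\mathbb P_0)\le\sum_{t,i}\tilde{\mathbb E}\big[\chi_i\lambda_{t,i}M_{t,i-1}^2\big]\le\sum_t\tilde{\mathbb E}\big[A_tM_{t,n}^2\big]\le\Big(c_2\sum_t\tilde{\mathbb E}M_{t,n}^4\Big)^{1/2}. \tag{14}$$
The second inequality holds because $M_{t,i}^2$ is a submartingale and $\chi_i\lambda_{t,i}$ is predictable. The third is Cauchy–Schwarz.

Fix $t$, and let $M_i'$ be the conditional mean of $\theta_t$ given $\mathcal F_i$ and all the other signs. Then $M'_0=0$, and $\tilde{\mathbb E}M_{t,n}^4\le\tilde{\mathbb E}(M_n')^4$ by Jensen's inequality. Bayes' formula gives
$$M_i'-M_{i-1}'=\big(1-(M_{i-1}')^2\big)\,\chi_i\,\frac{(g_t)_{O_i}(Y_i)}{p_i(Y_i)},$$
where $p_i\ge p_0/2$ is the conditional density of $Y_i$ in this larger filtration.

The increment is $O(\delta)$, because $|g_t|\lesssim\delta f_0$. Its conditional variance is at most $2\chi_i\lambda_{t,i}$, by (13). Lemma 4 yields
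$$\sum_t\tilde{\mathbb E}M_{t,n}^4\lesssim\tilde{\mathbb E}\sum_tA_t^2+km\delta^4\le c_2+\psi^2 .$$
For small $c_2$ and large $n$, (14) is at most $1/8$. By Pinsker's inequality, $\tilde{\mathbb P}$ and $\mathbb P_0$ differ by at most $1/4$ on every event of $\mathcal F_n$.

*Step 4: rate.* Let $F=\{\|\hat f-f_0\|^2<\psi/4\}$. If the risk at $f_0$ is at most $\psi/32$, then $\mathbb P_0(F)\ge7/8$. Hence $\mathbb P_0(F\cap G_J)\ge3/4$ and $\tilde{\mathbb P}(F\cap G_J)\ge1/2$.

On $G_J$, the stopped and the true experiments have the same likelihoods. So the average of $\mathbb P_\theta(F)$ over $\theta$ is at least $1/2$. On $F$ we have $\|\hat f-f_\theta\|^2>\psi/4$. The risk at some $f_\theta$ is therefore at least $\psi/8$. □

### A.4. Proof of Proposition 2

Write $T=T_m(u)$ and $q=q_m(u)$. View
$$Z_i(t)=e^{i\langle O_ut,Y_i\rangle}/\varphi(O_ut)$$
as an element of $\mathbb L^2(T;\mathbb C)$, with the real scalar product $\operatorname{Re}\int g_1\bar g_2$. Its mean is $f^*$. Let $\Gamma$ be its covariance operator. The statistic $\hat q$ is the average of $\langle Z_i,Z_{i'}\rangle$ over $i\ne i'$. It has mean $q$, and Hoeffding's decomposition gives
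$$\operatorname{Var}\hat q=\frac{4\langle\Gamma f^*,f^*\rangle}\nu+\frac{2\|\Gamma\|_{\rm HS}^2}{\nu(\nu-1)}\le4q\Delta+4\Delta^2,\qquad\Delta=\frac{\|\Gamma\|_{\rm HS}}\nu .$$
By Lemma 1(a), with constants that do not depend on $L$,
$$\|\Gamma\|_{\rm HS}^2\le\mathbb E\langle Z_1,Z_2\rangle^2\le\iint_{T^2}\big|\mathbb EZ_1(t)\overline{Z_1(s)}\big|^2\lesssim m^{4\beta}\iint_{T^2}|f^*(t-s)|^2\lesssim L^2m^{4\beta+1}.$$
Thus $\Delta\le x/512$ if $C_1$ is large. In both cases of the statement, Chebyshev's inequality bounds the error probability by $4\Delta/x+4\Delta^2/x^2\le1/64$. □

### A.5. Proof of Theorem 3

*Mean number of marks.* Among $k$ independent tests, each wrong with probability at most $1/64$, at least half are wrong with probability at most $2^k64^{-k/2}=4^{-k}$. Given $u_{m,r}=u$, Proposition 2 therefore shows that:

- if $q_m(u)\ge4r\tau_m$, the direction is marked with probability at least $1-\sum_{k\ge1}4^{-k}\ge1/2$;
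- if $q_m(u)\le r\tau_m$, it survives $k$ batches with probability at most $4^{-k}$.

Sum over $r$, using $q_m\le L^2\le R\tau_m$. For every Borel set $U$,
$$\frac12\int_U\Big\lfloor\frac{q_m}{4\tau_m}\Big\rfloor d\sigma\le\mathbb EN_m(U)\le\frac1{\tau_m}\int_Uq_m\,d\sigma+\eta. \tag{15}$$

*The criterion is not too large.* If $u\in U_m(2E)$, then $T_m(u)$ does not meet $E$. By (15) and Lemma 1(c),
$$\mathbb E\hat B(2E)\le B(E)+\eta\sum_mw_m .$$
Since $V(2E)\lesssim V(E)$, the definition of $\hat E$ gives
$$\mathbb E\big[\hat B(\hat E)+V(\hat E)\big]\lesssim\inf_E\{B(E)+V(E)\}+\eta\sum_mw_m. \tag{16}$$

*The criterion controls the bias.* We have $q\le4\tau\lfloor q/(4\tau)\rfloor+\min(q,4\tau)$. By Lemma 1(b), Lemma 1(c) and (15), every $E\in\mathcal E$ satisfies
$$\int_{\Omega_m\setminus4E}|f^*|^2\le\frac1{\omega_m}\int_{U_m(E)}q_m\,d\sigma\le8w_m\,\mathbb EN_m(U_m(E))+\min(Q_m,4w_m).$$
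Put $\xi_m=\sup_E\{\mathbb EN_m(U_m(E))-3N_m(U_m(E))\}$. Then
$$B(4\hat E)\le24\hat B(\hat E)+\sum_{m\le\bar m}\big\{8w_m\xi_m+\min(Q_m,4w_m)\big\}+\int_{|t|\ge2\bar m}|f^*|^2. \tag{17}$$

*Uniform deviation.* Let $N_m'$ come from an independent copy of the survey. By Jensen's inequality,
$$\mathbb E\xi_m\le\mathbb E\sup_E\,(N_m'-3N_m)(U_m(E)).$$
For each $r$, exchange the $r$th outcomes of the two surveys with probability $1/2$. This leaves their joint law unchanged. Condition on the outcomes, and let $S$ be the total number of marks at scale $m$ in both surveys.

For fixed $E$, the quantity under the supremum is a sum of independent terms. Each term equals $0$, equals $-2$, or is uniform on $\{1,-3\}$. Since $e^{1/2}+e^{-3/2}\le2$, the exponential of half this sum has mean at most 1.

The sets $U_m(E)$ are positivity sets of functions in a linear space of dimension at most $v=1+d(d+1)/2$. They thus have VC dimension at most $v$, and by Sauer's lemma they have at most $(1+S)^v$ traces on $S$ points; see [11, Chapter 4]. The conditional mean of the supremum is therefore at most $2v\log(1+S)$.

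By (15), $\mathbb ES\le2Q_m/w_m+2\eta$. Hence
$$\mathbb E\xi_m\lesssim\log(1+Q_m/w_m)+\eta .$$
Finally, $\min(Q_m,4w_m)\lesssim w_m\log(1+Q_m/w_m)$. Apply (4) to $4\hat E$, conditionally on the survey, and use (16) and (17). □

### A.6. Proof of Corollary 1

For large $n$, the choice (10) satisfies (9), and $w_m\approx m^{b_1D_*}\log^4n/n$. We have $\eta\le n^{1-2(2\beta+d+1)}$ and $\sum_mw_m\lesssim n^{2\beta+d}$, so that $\eta\sum_mw_m\lesssim1/n$. By (3), the last term of Theorem 3 is also $O(1/n)$.

Define $\mu$ by $\mu^{b_1(2+D_*)}=n/\log^4n$. By (3),
$$\sum_mw_m\log\Big(1+\frac{Q_m}{w_m}\Big)\lesssim\sum_{m\le\mu}w_m\log\frac{e\mu}m+\sum_{m>\mu}m^{-2b_1}\lesssim\mu^{-2b_1}=\Big(\frac{\log^4n}n\Big)^{2/(2+D_*)}.$$
The infimum in Theorem 3 is bounded through (5). This proves part 2. It also proves part 1, because $D_*<D_{\rm fix}$. □

### A.7. Proof of Theorem 2: upper bounds

The upper bound in (6) is contained in Corollary 1. For (7), let $\bar m$ be the largest scale such that
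$$\Lambda:=\bar m^{\,b_1(2+D_*)}\le cn/\log n,$$
where $c\le1$ is fixed below. Take $V=V_{\rm kn}$ and
$$\tau_m=\tau=\bar m^{\,1-d-2b_1},\qquad R=\lceil L^2/\tau\rceil,\qquad K_r=1+\lceil\log_2r\rceil .$$
Let $\nu_{m,r}$ be the smallest integer allowed by (9). Then $\eta\le1$, $K_r\le r$, $R\lesssim n$ and $r\tau\le L^2+1$. Using also (3), we obtain
$$\nu_{m,r}\lesssim\frac\Lambda r\Big(\frac m{\bar m}\Big)^{1/2},\qquad w_m\approx\bar m^{-2b_1}\Big(\frac m{\bar m}\Big)^{d-1},\qquad y_m:=\frac{Q_m}{w_m}\lesssim\Big(\frac{\bar m}m\Big)^{2b_1+d-1}.$$

*Risk of the complete procedure.* By these bounds and (3), the last two terms of Theorem 3 are
$$O(\bar m^{-2b_1})=O\big((\log n/n)^{2/(2+D_*)}\big).$$
By (5), the first term is $O(n^{-2/(2+D_{\rm kn})})$. It remains to control the random number $\mathcal C$ of observations used by the survey.

*Length of the survey.* The variable $\mathcal C$ is a sum over $(m,r)$ of independent terms, each at most $\nu_{m,r}K_r\lesssim\Lambda$. By Markov's inequality and Lemma 1(c),
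$$\sigma\{q_m>r\tau\}\le\min(1,y_m/r).$$
Outside this set, a direction survives $k$ batches with probability at most $4^{-k}$. The mean number of batches for $(m,r)$ is thus at most $2+K_r\min(1,y_m/r)$.

Since $\sum_r(K_r/r)\min(1,y/r)\lesssim\log^2(e+y)$, we get
$$\mathbb E\,\mathcal C\lesssim\Lambda\sum_{m\le\bar m}\Big(\frac m{\bar m}\Big)^{1/2}\big\{\log n+\log^2(e+y_m)\big\}\lesssim\Lambda\log n .$$
Choose $C$, independent of $c$, such that each term of $\mathcal C$ is at most $C\Lambda$ and $\mathbb E\,\mathcal C\le C\Lambda\log n$. The inequality $e^x\le1+2x$ on $[0,1]$ gives $\mathbb E\exp(\mathcal C/(C\Lambda))\le n^2$. Therefore, for small $c$,
$$\mathbb P(\mathcal C>n/2)\le n^2\exp\Big(-\frac{\log n}{2Cc}\Big)\le\frac1n .$$

We interrupt the survey and return the estimator 0 if it asks for more than $n/2$ observations. The procedure then uses at most $n$ observations, and its risk increases by at most $L^2/n$. This completes the proof of Theorem 2. □
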